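# Backcasting with the Synthetic Learner: Minimax Rates for Conditional Treatment Effects at a Random Adoption Date

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Synthetic Learner of Viviano and Bradic has small prediction regret before and after a treatment, without stationarity. We determine how far this guarantee extends to the conditional average treatment effect. We assume a uniformly random adoption date, $p$ fixed bounded learners, bounded regression functions and sub-Gaussian martingale difference errors. In the worst case over learners, the minimax mean squared error is of order
$$\min\Big\{1,\ a+\frac{(\ell+\log(pT))\log p}{T}\Big\}.$$
Here $T$ is the number of periods, $a$ bounds the approximation error of the best learner, and $\ell$ is a lag determined by the carry-over and the evaluation date. Exponential weights attain this rate after retuning. The term $\log(pT)$ disappears when the errors are independent and centered given all covariates. Hence, for a fixed lag and a correct learner, feedback from errors to later covariates changes the condition for uniform consistency from $\log p=o(T)$ to $\log p=o(\sqrt T)$. For $\ell_1$-constrained linear models with a fixed lag and $2\le J\le T^{1/7}$ bounded controls, the minimax rate is $J^2\log T/T$, against at most $J\log T/T$ without feedback.

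*Keywords:* Synthetic Control, Heterogeneous Treatment Effects, Predetermined Covariates, Minimax Lower Bounds.

## 1. Introduction

In this paper, we study how accurately one can estimate a heterogeneous treatment effect from a single non-stationary time series. One unit adopts a policy after period $T_0$ and keeps it. Researchers observe its outcome, together with covariates $X_t$ such as the outcomes of control units. They have several learners for each of the two conditional means, $\mu_0$ under control and $\mu_1$ under treatment. The target is the conditional average treatment effect (CATE), $\tau=\mu_1-\mu_0$.

Viviano and Bradic (2019, Section 3.3) combine the learners by exponential weights. Their Theorem 3.4 bounds the one-step-ahead regret within each regime by a multiple of $\sqrt{\log p/T}$. It allows non-stationary covariates that respond to past shocks. The authors note that a bound on the mean squared error (MSE) of the CATE would be preferable. They leave this question aside, because the two means are learned over different periods and the date of evaluation is unclear.

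We evaluate the effect at $T_0+h$, for a given $h$, and let the adoption date be uniformly random. Estimating $\mu_0(X_{T_0+h})$ is then a forecast from the earlier data. Estimating $\mu_1(X_{T_0+h})$ is a *backcast* from the later data. One might expect a regret bound, applied once in each direction of time, to settle the question. However, errors that are unpredictable from the past may be predictable from the future.

Our main result shows that every estimator pays for this asymmetry. Suppose that there is no carry-over, that $h=1$, and that one of the fixed learners in each regime is correct. Under the boundedness and sub-Gaussian conditions of Section 2, the worst-case minimax MSE has the following order, capped at one.

| | No feedback | Predetermined covariates |
|---|---|---|
| $p$ learners | $\log p/T$ | $\log p\,\log(pT)/T$ |
| Linear model, $2\le J\le T^{1/7}$ | at most $J\log T/T$ | $J^2\log T/T$ |

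In particular, when $\sqrt T\ll\log p\ll T$, both regret bounds of Viviano and Bradic vanish, yet for some learners no estimator of the CATE is uniformly consistent. On the positive side, their weighting scheme attains the optimal rate under feedback once its learning rate is changed. This holds with carry-over effects and misspecified learners.

### 1.1. Related work

The closest result in econometrics is that of Chen (2023), from whom we take the use of a uniform adoption date to turn regret into risk. He bounds the excess risk of Synthetic Control by $O(J\log T/T)$ for arbitrary bounded outcomes. His target is the realized effect $Y_t(1)-Y_t(0)$. Its first term is observed, so no backcast is needed.

Forecasting with exponential weights is treated by Cesa-Bianchi and Lugosi (2006) and Juditsky et al. (2008). Delays are handled by interleaving in Weinberger and Ordentlich (2002). Our benchmark without feedback is a routine combination of these ideas. Our linear estimator adapts the forecaster of Vovk (2001) and Azoury and Warmuth (2001).

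Foster et al. (2024) study an online learner that sees only the output of an offline estimator with cumulative error $\beta$. For large covariate spaces they obtain the optimal cumulative error $(\beta+1)\log p$. Their algorithm, applied to least squares in reversed time, offers another route to our upper bound with a correct learner and no lag. Their lower bound relies on withholding the outcomes from the learner. In ours the estimator sees all the data that the study produces.

Khamaru et al. (2021) and Lattimore (2023) prove lower bounds for linear regression with adaptive covariates. Mikusheva and Sølvsten (2025) show that feedback biases least squares with many regressors. These papers concern one estimate from one sample, whereas we must make the error large at many adoption dates for the same process. Our Gaussian construction borrows from the first two the idea of letting the design move with the noise, so that noise accumulates in a poorly measured direction. The self-normalized inequality of Abbasi-Yadkori et al. (2011) would give an upper bound $J^2\log^2T/T$ in our problem. We remove one logarithm and show that the result is sharp.

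### 1.2. Organization

Section 2 describes the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplement.

## 2. Methodology

Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Dates range over $\{1,\dots,T\}$, where $T=3N$.

### 2.1. Potential Outcomes

Let $Y_t(0)$ and $Y_t(1)$ be the outcomes under sustained control and sustained treatment. The covariates do not depend on the treatment. Let $\mathcal F_t$ be generated by $(X_r,Y_r(0),Y_r(1))_{r\le t}$, and write
$$Y_t(d)=\mu_d(X_t)+\varepsilon_t(d),\qquad d\in\{0,1\}.$$

**Assumption 1** (Adoption and carry-over). The date $T_0$ is uniform on $\{N+1,\dots,2N\}$ and independent of the covariates and potential outcomes. We observe $T_0$, all of $X_1,\dots,X_T$, and $Y_t=Y_t(d)$ for $t\in I_d$, where
$$I_0=\{t\le T_0\},\qquad I_1=\{t>T_0+m\},$$
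and $m\ge0$ is known.

The $m$ transitional outcomes are unrestricted. Our estimators ignore them, and our lower bounds set them to zero.

**Assumption 2** (Predetermined covariates). For both $d$ we have $|\mu_d|\le1$, and for all $t$ and all real $u$,
$$\mathbb E[e^{u\varepsilon_t(d)}\mid X_t,\mathcal F_{t-1}]\le e^{u^2/2}.$$

By Hoeffding's lemma, the last condition holds if $|Y_t(d)|\le1$ and $\mathbb E[\varepsilon_t(d)\mid X_t,\mathcal F_{t-1}]=0$. This is the setting of Theorem 3.4 of Viviano and Bradic. For comparison, we sometimes add the following condition.

**Assumption 3** (No feedback). Given $X_{1:T}$, the pairs $(\varepsilon_t(0),\varepsilon_t(1))$ are independent over $t$, and $\mathbb E[e^{u\varepsilon_t(d)}\mid X_{1:T}]\le e^{u^2/2}$.

Fix an integer $h$ and define
$$S=T_0+h,\qquad \ell=\max\{h,\ m+1-h\},\qquad \mathrm{MSE}(\hat\tau)=\mathbb E\big(\hat\tau-\tau(X_S)\big)^2 .$$
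Then $\ell\ge\max\{1,|h|\}$. We assume $\ell\le N$ throughout, so $S$ is uniform on a set $\mathcal S$ of $N$ consecutive dates. From the definition of $\ell$,
$$\{t\le S-\ell\}\subseteq I_0\subseteq\{t<S+\ell\},\qquad \{t\ge S+\ell\}\subseteq I_1\subseteq\{t>S-\ell\}.\tag{1}$$

### 2.2. Estimation with Synthetic Learner

For each $d$, let $g_1^d,\dots,g_p^d$ be fixed functions with values in $[-1,1]$, where $p\ge2$. None of them needs to be correct. Their approximation error is
$$A_d=\mathbb E\Big[\min_j\frac1T\sum_{t=1}^T\big(g_j^d(X_t)-\mu_d(X_t)\big)^2\Big].$$
The Synthetic Learner estimates the CATE by
$$\hat\tau_\eta=\sum_{j=1}^p\hat w_j^1g_j^1(X_S)-\sum_{j=1}^p\hat w_j^0g_j^0(X_S),\qquad \hat w_j^d\propto\exp\Big\{-\eta\sum_{t\in I_d}\big(Y_t-g_j^d(X_t)\big)^2\Big\},\tag{2}$$
where each weight vector sums to one. We compare its error with the minimax risk
$$\mathcal M(p,a)=\sup_{(g_j^d)}\ \inf_{\hat\tau}\ \sup_{\mathbb P:\ A_0,A_1\le a}\mathrm{MSE}(\hat\tau).$$
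The outer supremum includes the choice of covariate space. The infimum is over all estimators, and the inner supremum is over laws satisfying Assumptions 1 and 2. We write $\mathcal M_0(p,a)$ when Assumption 3 is also imposed.

### 2.3. Linear learners

We also consider the linear model behind Synthetic Control.

**Assumption 4.** We have $X_t\in[-1,1]^J$ with $2\le J\le T$, and $\mu_d(x)=\theta_d^\top x$ with $\|\theta_d\|_1\le1$.

Let $\mathcal C$ be the set of dates congruent to $S$ modulo $\ell$. Round each entry of $2I+\sum_{t\in\mathcal C}X_tX_t^\top$ to a nearest multiple of $1/J$, keeping symmetry, and call the result $\hat G$. Put $\Gamma=\hat G-\sum_{t\in\mathcal C}X_tX_t^\top$. The rounding error has operator norm at most $1/2$, so $I\preceq\Gamma\preceq3I$. With all sums restricted to $\mathcal C$, define
$$\hat\tau_{\rm lin}=X_S^\top\Big(\Gamma+\sum_{t\ge S}X_tX_t^\top\Big)^{-1}\sum_{t>S}X_tY_t-X_S^\top\Big(I+\sum_{t\le S}X_tX_t^\top\Big)^{-1}\sum_{t<S}X_tY_t .\tag{3}$$
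By (1), the first term uses only treated outcomes and the second only control outcomes.

## 3. Theoretical Analysis

### 3.1. Heterogeneous treatment effects with many learners

We begin with the guarantee for the Synthetic Learner.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and set $\eta=1/(12\ell+24\log(pT))$. Then*
$$\mathrm{MSE}(\hat\tau_\eta)\le C\Big(A_0+A_1+\frac{(\ell+\log(pT))\log p}{T}\Big).$$

The tuning matters. Take $p=2$, no noise, $g_2^0=(\eta T)^{-1/2}$ with $\eta\ge1/T$, and all other functions equal to zero. Then $\hat w_2^0\ge1/(1+e)$, so the MSE is at least $c/(\eta T)$. A learning rate of order $T^{-1/2}$, as in the original regret bound, therefore gives a worst-case error of at least $cT^{-1/2}$. For fixed $\ell$ and two learners that include a correct one, Theorem 3.1 gives $O(\log T/T)$.

Our main result shows that no term in Theorem 3.1 can be improved.

**Theorem 3.2.** *For all $p\ge2$, $a\in[0,1]$ and $\ell\le N$,*
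$$\mathcal M(p,a)\asymp\min\Big\{1,\ a+\frac{(\ell+\log(pT))\log p}{T}\Big\}.$$
*The lower bound holds already for outcomes in $[-1,1]$.*

The idea of the lower bound is as follows. Each outcome is informative with probability one half, and is pure noise otherwise. After every block of about $\log p$ periods, the covariates move into a subspace that contains the informative covariates of the block and none of the others. The treated data then say nothing about the effect at the uninformative dates. Each move costs at most one dimension, so it can be repeated about $\log p$ times. This leaves about $\log^2p$ dates at which the effect cannot be estimated. The law of the covariates and control outcomes can be revealed to the researcher without changing this conclusion.

The next result identifies which part of the rate remains without feedback.

**Theorem 3.3.** *For the same range of parameters,*
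$$\mathcal M_0(p,a)\asymp\min\Big\{1,\ a+\frac{\ell\log p}{T}\Big\}.$$

**Corollary.** *Fix $m$ and $h$, and let $T\to\infty$. Then $\mathcal M(p,0)\to0$ if and only if $\log p=o(\sqrt T)$. In contrast, $\mathcal M_0(p,0)\to0$ if and only if $\log p=o(T)$.*

The condition $\log p=o(\sqrt T)$ also appears in the Corollary in Section 3.3 of Viviano and Bradic. It is stronger than their regret bound requires, but it is exactly what the CATE requires. The term $\ell\log p/T$ also answers the question of the evaluation date. Uniform consistency needs $|h|=o(T/\log p)$, even without feedback.

### 3.2. Linear outcome models

Feedback also raises the risk in linear models with few controls.

**Theorem 3.4.** *Let Assumptions 1, 2 and 4 hold.*

*(a) The estimator (3) satisfies $\mathrm{MSE}(\hat\tau_{\rm lin})\le C\ell J^2\log T/T$. If Assumption 3 also holds, then $\mathrm{MSE}(\hat\tau_{\rm lin})\le C\ell J\log T/T$.*

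*(b) If $T\ge36\ell J^6$, then every estimator satisfies*
$$\sup_{\mathbb P}\mathrm{MSE}(\hat\tau)\ge c\,\frac{J^2}{T}\log\frac{T}{\ell J^6},$$
*where the supremum is over laws satisfying Assumptions 1, 2 and 4.*

Thus the minimax rate is $J^2\log T/T$ for fixed $\ell$, large $T$ and $2\le J\le T^{1/7}$. In the lower bound, the treated errors are independent standard normal variables. Only their dependence with later covariates creates the difficulty.

## 4. Discussion

Under a uniform adoption date, a regret guarantee for the Synthetic Learner can be extended to the CATE near that date. With predetermined covariates, the extension has a cost that no estimator avoids. For $p$ learners, feedback costs as much as an additional carry-over of order $\log(pT)$ periods.

The results have several limits. The learners are fixed, so the upper bounds do not cover training them on the sample used for the weights. The lower bounds use non-stationary designs and say nothing against the stationary theory of Viviano and Bradic. The constant multiplying the approximation error exceeds one. Finally, in the linear model we have not determined the sharp dependence on $\ell$, or the rate for larger $J$.

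## References

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*.

Azoury, K. and M. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning 43*.

Blum, A., A. Kalai, and H. Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM 50*.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, J. (2023). Synthetic control as online linear regression. *Econometrica 91*. arXiv:2202.08426.

Foster, D. J., Y. Han, J. Qian, and A. Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.

Juditsky, A., P. Rigollet, and A. Tsybakov (2008). Learning by mirror averaging. *Annals of Statistics 36*.

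Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Mikusheva, A. and M. Sølvsten (2025). Linear regression with weak exogeneity. *Quantitative Economics 16*.

Viviano, D. and J. Bradic (2019). Synthetic learner: Model-free inference on treatments over time. arXiv:1904.01490. Section and theorem numbers refer to the 2019 preprint.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review 69*.

Weinberger, M. and E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory 48*.

# Supplementary Materials

## Appendix A. Proofs of the results in Section 3.1

### A.1 Definitions

When one regime $d$ is fixed, we drop it from the notation and write
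$$\Delta_{jt}=\big(g_j(X_t)-\mu(X_t)\big)^2\in[0,4],\qquad \hat\Delta_{jt}=\Delta_{jt}-2\varepsilon_t\big(g_j(X_t)-\mu(X_t)\big).$$
Since $\hat\Delta_{jt}=(Y_t(d)-g_j(X_t))^2-\varepsilon_t^2$, the weights in (2) can be computed from $\hat\Delta$. Put $D=12\log(pT)$.

The lower bound uses parity functions, a standard class in learning theory (Blum et al., 2003).

**Definition A.1** (Erasure model). Let $n=\lfloor\log_2p\rfloor$. For $\theta,x\in\mathbb F_2^n$, let $\chi_\theta(x)=(-1)^{\langle\theta,x\rangle}$. The treated learners are the functions $\chi_\theta/2$, repeated if $p>2^n$. All control learners equal $1/2$. Let $R_t$ be Bernoulli$(1/2)$ variables and $\zeta_t$ fair signs, all independent. A *design* specifies each $X_t\in\mathbb F_2^n$ as a function of $R_1,\dots,R_{t-1}$. The outcomes are
$$Y_t(0)=R_t+(1-R_t)\zeta_t,\qquad Y_t(1)=\chi_\theta(X_t)Y_t(0).$$
A date $s\in\mathcal S$ is *hidden* if $X_s\notin\operatorname{span}\{X_t:\ t>s-\ell,\ R_t=1\}$.

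For every design and every $\theta$, the outcomes lie in $\{-1,1\}$. Assumption 2 holds with $\mu_0=1/2$ and $\mu_1=\chi_\theta/2$, and $A_0=A_1=0$.

### A.2 Auxiliary Lemmas

**Lemma A.1.** *Under Assumption 2, with probability at least $1-1/(2T)$,*
$$\Big|\sum_{t\in I}(\hat\Delta_{jt}-\Delta_{jt})\Big|\le\frac12\sum_{t\in I}\Delta_{jt}+D\quad\text{for all }j\text{ and all intervals }I.\tag{4}$$

*Proof.* By successive conditioning, for either sign,
$$\mathbb E\exp\Big\{\pm\frac14\sum_{t\in I}(\hat\Delta_{jt}-\Delta_{jt})-\frac18\sum_{t\in I}\Delta_{jt}\Big\}\le1 .$$
Markov's inequality and a union bound give a failure probability of at most $2pT^2e^{-D/4}\le1/(2T)$. □

Condition (4) is unchanged when time is reversed. The next lemma is deterministic, so it applies in both directions.

**Lemma A.2.** *Suppose that (4) holds, and let $\eta=1/(2D+12\ell)$. For each $s$, let $u_s\in\{0,\dots,T\}$ satisfy $|u_s-(s-1)|\le\ell$, and let $w_{js}\propto\exp\{-\eta\sum_{t\le u_s}\hat\Delta_{jt}\}$ sum to one over $j$. Then*
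$$\sum_{s=1}^T\sum_jw_{js}\Delta_{js}\le11\min_j\sum_{t=1}^T\Delta_{jt}+\frac{8\log p}{\eta}.$$

*Proof.* We first replace the noisy losses by losses comparable to the true ones. Fix $j$ and set $r_0=0$. Recursively, let $b_{jt}$ be the point of $[\Delta_{jt}/2,\,3\Delta_{jt}/2]$ closest to $r_{t-1}+\hat\Delta_{jt}$, and put $r_t=r_{t-1}+\hat\Delta_{jt}-b_{jt}$.

Suppose that $r_s>0$, and let $u<s$ be the last index with $r_u\le0$. For $u<t\le s$ we have $r_t>0$, hence $b_{jt}=3\Delta_{jt}/2$. By (4),
$$r_s\le\sum_{u<t\le s}\big(\hat\Delta_{jt}-\tfrac32\Delta_{jt}\big)\le D.$$
The same argument with the lower endpoint gives $r_s\ge-D$. Since $0\le b_{jt}\le6$,
$$\Big|\sum_{t\le u_s}\hat\Delta_{jt}-\sum_{t<s}b_{jt}\Big|\le D+6\ell=\frac1{2\eta}.$$
Let $v_{js}\propto\exp\{-\eta\sum_{t<s}b_{jt}\}$ sum to one. Comparing numerators and denominators gives $w_{js}\le e\,v_{js}$.

We now apply the usual potential argument to $v$. We have $\eta b_{js}\le1/2$, and $e^{-x}\le1-3x/4$ on $[0,1/2]$. Hence, for every $i$,
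$$-\log p-\eta\sum_tb_{it}\le\sum_s\log\sum_jv_{js}e^{-\eta b_{js}}\le-\frac{3\eta}4\sum_s\sum_jv_{js}b_{js}.$$
It follows that
$$\sum_s\sum_jw_{js}\Delta_{js}\le2e\sum_s\sum_jv_{js}b_{js}\le\frac{8e}3\Big(\frac{\log p}\eta+\frac32\sum_t\Delta_{it}\Big).$$
The claim follows from $4e<11$ and $8e/3<8$. □

**Lemma A.3.** *In the erasure model with any design, every estimator satisfies*
$$\max_\theta\mathrm{MSE}(\hat\tau)\ge\frac1{4N}\,\mathbb E\,\#\{\text{hidden dates}\}.$$

*Proof.* Give $\theta$ the uniform prior, reveal $R_{1:T}$, and condition on $R_{1:T}$ and $S=s$. At most one potential outcome is observed at each date. The observed potential outcomes with $R_t=0$ are therefore independent fair signs, whatever $\theta$ is. The control outcomes with $R_t=1$ equal one.

The only information on $\theta$ thus consists of the values $\langle\theta,X_t\rangle$ for $t\in I_1$ with $R_t=1$. If $s$ is hidden, (1) shows that $X_s$ lies outside the span of these covariates. Then $\chi_\theta(X_s)$ is a fair sign under the posterior, and $\tau(X_s)$ has posterior variance $1/4$. Averaging over $s$ proves the claim. □

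### A.3 Proof of Theorem 3.1

Fix a regime, and let $\hat\mu_s$ be the prediction that (2) makes for it when $S=s$. By convexity, $(\hat\mu_s-\mu(X_s))^2\le\sum_j\hat w_j\Delta_{js}$. By (1), Lemma A.2 applies to the control weights directly, and to the treated weights after reversing time. For dates outside $\mathcal S$ we take $u_s=s-1$.

When (4) fails, the sum of squared errors is at most $4T$. Lemma A.1 therefore gives
$$\mathbb E\sum_{s\in\mathcal S}\big(\hat\mu_s-\mu(X_s)\big)^2\le11TA_d+\frac{8\log p}\eta+2 .$$
Since $S$ is uniform on $\mathcal S$ and independent of the process,
$$\mathrm{MSE}(\hat\tau_\eta)\le\frac2N\sum_{d=0}^1\Big(11TA_d+\frac{8\log p}\eta+2\Big).$$
Substituting $\eta$ and $T=3N$ completes the proof. □

### A.4 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 and the boundedness of $\hat\tau_\eta$ and $\tau$. For the lower bound, let $n=\lfloor\log_2p\rfloor$. It suffices to prove $\mathcal M\ge c\min\{1,x\}$ for each
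$$x\in\Big\{a,\ \frac{n\ell}N,\ \frac{n^2}N,\ \frac{n\log_2N}N\Big\}.$$
Blocks and phases below are placed consecutively inside $\mathcal S$. We set $X_t=0$ wherever it is not specified.

*Step 1: approximation.* Let $X_t=t$, and let all learners and errors be zero. Choose $d=0$ if $h\ge1$, and $d=1$ otherwise, so that $Y_S(d)$ is never observed. Set $\mu_{1-d}=0$ and $\mu_d(t)=\sqrt a\,\omega_t$, with a prior of independent fair signs $\omega_t$. Then $A_0,A_1\le a$, and the Bayes risk is $a$.

*Step 2: the lag.* Take $K=\min\{n,\lfloor N/\ell\rfloor\}$ blocks of length $\ell$, with $X_t=k$ on block $k$. Choose $d=0$ if $\ell=h$, and $d=1$ otherwise. The learners in regime $d$ are the $2^K$ functions with $g(0)=0$ and $g(k)\in\{-1,1\}$. Draw $\mu_d$ uniformly among them. The errors, and all functions in the other regime, are zero.

If $d=0$, then $I_0$ ends at $S-\ell$. If $d=1$, then $I_1$ contains no date before $S+\ell$. In both cases $I_d$ misses the block containing $S$. Hence
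$$\mathcal M\ge K\ell/N\ge\min\{1/2,\ n\ell/N\}.$$

*Step 3: the term $n^2/N$.* If $n\ge N$ or $\ell>n/4$, Step 2 suffices. Otherwise use the erasure model with $K$ blocks of length $B$, where
$$B=\lceil n/2\rceil,\qquad K=\min\{B,\lfloor N/B\rfloor\}.$$
Start from $W_1=\mathbb F_2^n$. In block $k$, the covariates are $B$ linearly independent vectors of $W_k$. After the block, choose a linear functional $f_k:W_k\to\mathbb F_2$ with
$$f_k(X_t)=1-R_t\quad\text{for all }t\text{ in block }k,$$
and set $W_{k+1}=\ker f_k$. All choices follow a fixed rule. The functional exists by linear independence. The required vectors exist because $\dim W_k\ge n-K+1\ge B$. Each covariate depends only on earlier $R_t$, so this is a design.

Let $s$ occupy position $\ell$ or later in block $k$, and suppose that $R_s=0$. Every date $t>s-\ell$ lies in block $k$ or after it. If $R_t=1$, then $X_t\in W_{k+1}$ in either case. But $f_k(X_s)=1$, so $s$ is hidden.

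The expected number of hidden dates is therefore at least
$$\frac{K(B-\ell+1)}2\ge\frac{KB}4\ge\frac14\min\Big\{\frac{n^2}4,\ \frac N2\Big\}.$$
Lemma A.3 gives the required bound.

*Step 4: the term $n\log_2N/N$.* Let $r=\lfloor\frac14\log_2N\rfloor$. If $n>r$, Step 3 suffices. Otherwise $r\ge1$, and so $r\ge\frac18\log_2N$. If $\ell>r/2$, Step 2 suffices. We may thus assume $n\le r$ and $\ell\le r/2$.

Use the erasure model with $n$ phases, each made of $2^r$ runs of length $r$. They fit in $\mathcal S$ because $nr2^r\le2^{3r}\le N$. In phase $k$, let $X_t$ be the $k$th unit vector until the end of the first run on which all $R_t$ vanish. Set $X_t=0$ for the rest of that phase.

Such a run occurs with probability $1-(1-2^{-r})^{2^r}\ge1/2$. Every covariate after it has $k$th coordinate zero. Hence its dates in position $\ell$ or later are hidden. The expected number of hidden dates is at least $nr/4$, and Lemma A.3 completes the proof. □

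### A.5 Proof of Theorem 3.3

The laws in Steps 1 and 2 have no noise, so they satisfy Assumption 3. They give the lower bound.

For the upper bound, use (2) with $\eta=1/4$, keeping only dates congruent to $S$ modulo $\ell$. Use those before $S$ for the control regime and those after $S$ for the treated regime. This is feasible by (1).

Condition on $X_{1:T}$, and fix a regime and a residue class. List its dates in increasing order for $d=0$ and in decreasing order for $d=1$. The weights $w_{js}$ at date $s$ are independent of $\varepsilon_s$, and
$$\mathbb Ee^{-\hat\Delta_{js}/4}\le e^{-\Delta_{js}/8}\le1-\Delta_{js}/12 .$$
For every $i$, telescoping and Jensen's inequality give
$$-\log p-\frac14\sum_s\Delta_{is}\le\mathbb E\sum_s\log\sum_jw_{js}e^{-\hat\Delta_{js}/4}\le-\frac1{12}\,\mathbb E\sum_s\sum_jw_{js}\Delta_{js}.$$
Sum over the $\ell$ classes, minimize over $i$, and average over the covariates. The expected total squared error in regime $d$ is at most $3TA_d+12\ell\log p$. As in Section A.3, the MSE is at most $C(a+\ell\log p/T)$. It is also bounded by a constant. □

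The Corollary follows directly from Theorems 3.2 and 3.3.

## Appendix B. Proof of Theorem 3.4

### B.1 Auxiliary Lemmas

Take vectors $x_1,\dots,x_n$, numbers $\varepsilon_1,\dots,\varepsilon_n$ and a matrix $\Gamma\succeq I$. Define
$$V_t=\Gamma+\sum_{r\ge t}x_rx_r^\top,\qquad q_t=x_t^\top V_t^{-1}x_t\in[0,1),$$
$$e_t=x_t^\top V_t^{-1}\sum_{r>t}\varepsilon_rx_r,\qquad u_t=x_t^\top\sum_{r<t}\varepsilon_rV_r^{-1}x_r .$$
Put $H=\sum_tq_t\varepsilon_t^2$. Exchanging the order of summation gives
$$M:=\sum_t\varepsilon_te_t=\sum_t\varepsilon_tu_t .$$
The backcast error $e_t$ involves later errors, whereas $u_t$ involves earlier ones.

**Lemma B.1.** *We have*
$$\sum_tq_t\le\log\det V_1,\qquad\sum_te_t^2\le2M+H,\qquad\sum_tu_t^2\le4M+4H.$$

*Proof.* The first bound follows by summing $q_t\le-\log(1-q_t)=\log\det V_t-\log\det V_{t+1}$.

For the second, let $P_t=\sum_{r\ge t}\varepsilon_rx_r$ and $Q_t=P_t^\top V_t^{-1}P_t$. The Sherman–Morrison formula gives
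$$Q_t-Q_{t+1}=2\varepsilon_te_t+q_t\varepsilon_t^2-\frac{e_t^2}{1-q_t}.$$
Sum over $t$, and use $Q_1\ge0=Q_{n+1}$.

For the third, let $U_t=\sum_{r\le t}\varepsilon_rV_r^{-1}x_r$. Since $V_{t+1}=V_t-x_tx_t^\top$,
$$U_t^\top V_{t+1}U_t-U_{t-1}^\top V_tU_{t-1}=2\varepsilon_tu_t+q_t\varepsilon_t^2-(u_t+q_t\varepsilon_t)^2 .$$
Summing gives $\sum_t(u_t+q_t\varepsilon_t)^2\le2M+H$. Hence $\sum_tu_t^2\le2(2M+H)+2\sum_tq_t^2\varepsilon_t^2\le4M+4H$. □

### B.2 Proof of part (a)

Fix a residue class, and consider first the treated regime. Relabel the dates of the class as $1,\dots,n$ in increasing order, and use the notation of Section B.1. The prediction error in (3) at date $t$ is
$$e_t-x_t^\top V_t^{-1}(\Gamma+x_tx_t^\top)\theta_1 .$$
We have $\Gamma+x_tx_t^\top\preceq V_t$ and $\theta_1^\top(\Gamma+x_tx_t^\top)\theta_1\le4$. By Cauchy–Schwarz, the squared error is at most $2e_t^2+8q_t$. Moreover $\operatorname{tr}V_1\le J(T+3)$, so
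$$\sum_tq_t\le\Lambda:=J\log(T+3).$$

It remains to bound $\mathbb E\sum_te_t^2$. Observe that $V_t=\hat G-\sum_{r<t}x_rx_r^\top$. Thus $u_t$ and $q_t$ depend on the future only through $\hat G$. This matrix lies in a fixed set $\mathcal G$ of symmetric matrices with
$$\log|\mathcal G|\le J^2\log\big(2J(T+3)+1\big)\le CJ^2\log T .$$

For $G\in\mathcal G$, let $V_t^G=G-\sum_{r<t}x_rx_r^\top$. When $V_{t+1}^G\succeq I$, define $u_t^G$ and $q_t^G$ as before with $V^G$ in place of $V$. Otherwise set both to zero. These variables are determined by the current covariate and the past, and $0\le q_t^G\le1$. At $G=\hat G$ they equal $u_t$ and $q_t$. Define
$$L_1=\max_{G\in\mathcal G}\sum_t\Big(\frac{\varepsilon_tu_t^G}8-\frac{(u_t^G)^2}{128}\Big),\qquad L_2=\max_{G\in\mathcal G}\sum_tq_t^G\Big(\frac{\varepsilon_t^2}4-\frac12\Big).$$

Integrating Assumption 2 over $u\sim\mathcal N(0,q/2)$ shows that the conditional mean of $e^{q\varepsilon_t^2/4}$ is at most $(1-q/2)^{-1/2}\le e^{q/2}$ for $q\in[0,1]$. Together with Assumption 2 itself, this shows that for fixed $G$ the exponential of each sum has mean at most one. Jensen's inequality gives $\mathbb EL_i\le\log|\mathcal G|$ for $i=1,2$.

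Now take $G=\hat G$. By Lemma B.1,
$$H\le2\Lambda+4L_2,\qquad M\le\frac1{16}\sum_tu_t^2+8L_1\le\frac{M+H}4+8L_1 .$$
Thus $M\le(H+32L_1)/3$, and
$$\mathbb E\sum_te_t^2\le\mathbb E(2M+H)\le CJ^2\log T .$$

For the control regime, list the dates in decreasing order and take $\Gamma=I$. Then $e_t$ and $q_t$ are determined by the current covariate and the past in calendar time. The errors have conditional mean zero and conditional variance at most one. So $\mathbb EM=0$ and $\mathbb EH\le\Lambda$, which gives $\mathbb E\sum_te_t^2\le\Lambda$. Under Assumption 3, conditioning on $X_{1:T}$ gives the same bound in the treated regime.

Summing over the $\ell$ classes and dividing by $N$ proves both claims. □

### B.3 Proof of part (b)

*The covariates.* Let
$$n=\lfloor J/2\rfloor,\quad \rho=\frac1{2n},\quad\sigma=\frac1{10n},\quad K=\Big\lfloor\log_4\frac T{9\ell J^6}\Big\rfloor\ge1 .$$
If $J$ is odd, the last coordinate of every vector is zero. Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb R^n$.

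Place cells $(k,j,i)\in\{1,\dots,n\}^2\times\{1,\dots,K\}$ inside $\mathcal S$ in lexicographic order. Cell $(k,j,i)$ has $100n^44^i$ dates. The cells with first index $k$ form *stage $k$*, and each stage is preceded by $\ell$ dates that belong to no cell. The total length is at most $135\ell n^64^K\le3\ell J^64^K\le N$.

Let $\gamma_{kji}$ be independent standard normal variables, and put
$$v_{kj}^{(i)}=\sigma\sum_{l=1}^{i-1}2^{-l}\gamma_{kjl},\qquad v_{kj}=v_{kj}^{(K+1)},\qquad v_k=(v_{k1},\dots,v_{kn}).$$
For $t$ in cell $(k,j,i)$, define
$$x_t=\big(\mathbf e_j;\ -v_{1j},\dots,-v_{k-1,j},\ -v_{kj}^{(i)},\ 0,\dots,0\big)\in\mathbb R^{2n},\qquad Z_t=\rho\big(v_{kj}-v_{kj}^{(i)}\big).$$
Outside the cells, set $x_t=0$ and $Z_t=0$. Let $X_t$ be $x_t$ with each coordinate clipped to $[-1,1]$.

The cell lengths were chosen so that
$$\|Z\|_2^2=\sum_{k,j,i}\Big(\frac12\sum_{l=i}^K2^{-(l-i)}\gamma_{kjl}\Big)^2 .$$
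By Young's convolution inequality, this is at most $\|\gamma\|_2^2$. Since $Z$ is linear in $\gamma$, its covariance matrix $\Sigma$ satisfies $\Sigma\preceq I$. Keeping the terms $l=i$ in the expectation gives
$$\mathbb E\|Z\|_2^2\ge n^2K/4 .\tag{5}$$

*The outcomes.* Draw $\xi\sim\mathcal N(0,I-\Sigma)$ independently of $\gamma$. For $\phi\in[-1,1]^n$ and $\omega\in\{-1,1\}^n$, put $\theta=\rho(\phi;\omega)$, so that $\|\theta\|_1\le1$. Set
$$Y_t(0)=0,\qquad Y_t(1)=\theta^\top X_t+\varepsilon_t,\qquad\varepsilon_t=\begin{cases}\xi_t-\omega_kZ_t&\text{in stage }k,\\ \xi_t&\text{outside the stages.}\end{cases}$$

We check Assumption 2 for fixed $(\phi,\omega)$. The vector $Z$ is independent across stages, so the signs $\omega_k$ do not change its covariance. Hence $\varepsilon\sim\mathcal N(0,I)$. Also, $\varepsilon_t$ is uncorrelated with $\gamma_{kji}$ for every cell that ends before $t$. These variables determine $X_1,\dots,X_t$. By joint normality, $\varepsilon_t$ is standard normal and independent of $(X_t,\mathcal F_{t-1})$.

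*The Bayes risk.* Give $\phi$ and $\omega$ independent uniform priors, independent of $(\gamma,\xi)$. Let $\bar v_{kj}=\sigma\sum_{l=1}^K2^{-l}|\gamma_{kjl}|$, which has $L^2$ norm at most $\sigma$. Define
$$E_k=\Big\{\max_{k',j}\bar v_{k'j}\le1,\ \ \sum_j\bar v_{kj}\le\frac12\Big\}.$$
Markov's inequality gives $\mathbb P(E_k^c)\le n^2\sigma^2+4n^2\sigma^2=1/20$. No clipping occurs on $E_k$.

Fix $S=s$ in stage $k$. Reveal $\gamma$, $\xi$, the signs $\omega_{k'}$ for $k'\ne k$, and the vector $\psi=\phi-\omega_kv_k$. Write
$$\theta=\bar\theta+\rho\,\omega_kz,\qquad z=(v_k;\mathbf e_k),\qquad\bar\theta=\rho(\psi;\ \omega-\omega_k\mathbf e_k).$$
The vector $\bar\theta$ is a function of the revealed variables. On $E_k$ we have $\rho z^\top X_t=Z_t$ in stage $k$, and $z^\top X_t=0$ in all later stages. Therefore
$$Y_t(1)=\begin{cases}\bar\theta^\top X_t+\xi_t&\text{in stage }k\text{ and outside the stages},\\ \bar\theta^\top X_t+\xi_t-\omega_{k'}Z_t&\text{in stage }k'>k.\end{cases}$$
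By (1) and the gaps between stages, no treated outcome from an earlier stage is observed. So on $E_k$ all the data are functions of the revealed variables. The target, however, is
$$\tau(X_s)=\bar\theta^\top X_s+\omega_kZ_s .$$

Given $\omega_k=\pm1$ and the other revealed variables, $\psi$ is uniform on the cube $[-1,1]^n\mp v_k$. On $E_k$, it falls in the intersection of the two cubes with probability $\prod_j(1-|v_{kj}|)\ge1/2$. In that case $\omega_k$ is a fair sign under the posterior, and the target has posterior variance $Z_s^2$.

Since $Z_s$ is centered normal, Cauchy–Schwarz gives $\mathbb E[Z_s^2\mathbf 1_{E_k^c}]\le\sqrt{3/20}\,\mathbb EZ_s^2\le\frac12\mathbb EZ_s^2$. The Bayes risk given $S=s$ is thus at least
$$\tfrac12\,\mathbb E[Z_s^2\mathbf 1_{E_k}]\ge\tfrac14\,\mathbb EZ_s^2 .$$
Averaging over $s$ and using (5), the Bayes risk is at least $n^2K/(16N)$. Finally, $n\ge J/3$, and $K\ge c\log(T/(\ell J^6))$ when $T\ge36\ell J^6$. □
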